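\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{mathpazo}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rss}{RSS}
\DeclareMathOperator{\pen}{pen}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\top}
\newcommand{\betam}{\beta_{\min}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
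\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Near-optimal variable selection\\for every design covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the sample complexity of exact variable selection in the sparse Gaussian linear model for each individual design covariance, up to a logarithm of the sparsity $s$. The covariance is an arbitrary positive definite $d\times d$ matrix, $s\le d/2$, and the noise variance $\sigma^2$ and a lower bound on the nonzero coefficients are known. Let $N(r)$ be the largest number of supports found within prediction distance $\sigma r$ of one coefficient vector, and let $\Lambda=\sup_r \log N(r)/\log(1+r^2)$. At a fixed small error probability, every estimator needs order $s+\Lambda$ samples. One randomized estimator, which does not know the covariance, succeeds with order $s+\Lambda\log(2s)$. The estimator can be made adaptive to the sparsity, and a parallel result holds for fixed designs. Penalized subset selection has no such guarantee: on an equicorrelated design it misses the optimum by a factor of nearly $\sqrt s$. Like subset selection, our estimator enumerates supports. The main tool is a converse to Fano's inequality for choosing among many convex models in Gaussian noise.
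\end{abstract}

\section{Introduction}\label{sec:intro}
Variable selection asks which of many covariates enter a regression function. It is a basic step in model building and in learning graphical models. In both settings the covariates are usually dependent, and their dependence largely decides how much data is needed.

We work with $n$ independent observations from the model
\begin{align}\label{eq:lm}
    Y = X\T\beta+\epsilon\,,\qquad X\sim\cN(0,\Sigma)\,,\qquad \epsilon\sim\cN(0,\sigma^2)\,,
\end{align}
where $X$ and $\epsilon$ are independent. The vector $\beta\in\R^d$ is $s$-sparse, its nonzero entries have magnitude at least $\betam$, and the goal is to recover its support. \citet{gao2025} studied the class of all $\Sigma$ whose $s$-variable conditional covariances have eigenvalues at least $\omega$. They showed that best subset selection (BSS) is minimax optimal over this class, with sample complexity
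\begin{align}\label{eq:classrate}
    \frac{\sigma^2\log d}{\omega\betam^2}\vee\log\binom{d-s}{s}\,.
\end{align}
Their notion of optimality disregards constants and a factor $\log s$, but not $\log d$.

The rate~\eqref{eq:classrate} describes the least favorable member of a class. A statistician faces one covariance, for which~\eqref{eq:classrate} can be far too large. This leaves three questions. How many samples does a \emph{given} $\Sigma$ require? Can one estimator attain this number for all $\Sigma$ at once? Is BSS such an estimator? We answer all three, with the same tolerance of a factor $\log s$.

\subsection{Contributions}
Throughout, $1\le s\le d/2$, and $\sigma$ and $\betam$ are known. Let $N_\Sigma(r)$ be the largest number of different supports among the allowed coefficient vectors that lie within prediction distance $\sigma r$ of one such vector. Put
\begin{align}\label{eq:Lambda}
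    \Lambda(\Sigma):=\sup_{r>0}\frac{\log N_\Sigma(r)}{\log(1+r^2)}\,.
\end{align}
\begin{itemize}
    \item For every positive definite $\Sigma$ and every signal-to-noise ratio, the minimax sample size $n^*(\Sigma)$ for error probability $1/10$ satisfies
    \begin{align}\label{eq:main}
        s+\Lambda(\Sigma)\;\lesssim\; n^*(\Sigma)\;\lesssim\; s+\Lambda(\Sigma)\log(2s)\,.
    \end{align}
    The lower bound covers estimators that know $\Sigma$. The upper bound is attained by one randomized estimator that does not (Theorems~\ref{thm:ub} and~\ref{thm:lb}). Theorem~\ref{thm:fixed} is the counterpart for any fixed design matrix with nonzero columns.
    \item For the class of vectors with at most $s$ nonzero entries, the upper bound is attained without knowing $s$ or an upper bound on it (Theorem~\ref{thm:adapt}). This answers the adaptivity question of \citet{gao2025} for each design, up to the factor $\log(2s)$.
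    \item On an equicorrelated design where $O(s\log s)$ samples suffice, subset selection fails for $s\ll n\ll s^{3/2}$. This remains so with any penalty that depends on the support and the design, and with the constraint given by $\betam$ (Theorem~\ref{thm:bss}). On other designs $n^*(\Sigma)$ exceeds the two-point lower bound by a factor of order $s\log d$, so the counting in~\eqref{eq:Lambda} is needed (Theorem~\ref{thm:dense}).
    \item We prove that a local form of Fano's inequality determines the noise variance at which one can choose among $M$ convex sets of Gaussian means, up to a factor $\log\log M$ and in any dimension (Theorem~\ref{thm:convex}).
\end{itemize}
These are statistical results. We make no claim of computational efficiency.

\subsection{Related work}
Information-theoretic limits of support recovery have been studied at length for $\Sigma=I_d$; see \citet{wang2010} and \citet{ndaoud2020}. For general designs, \citet{wainwright2009} and \citet{shen2012} give sufficient and necessary conditions that need not agree for a given design, and \citet{gao2025} match them over an eigenvalue class. The closest work in aim is \citet{gao2023}. They observe that BSS ignores information carried by $\betam$, and propose KL-BSS to use it. They prove pointwise upper bounds in terms of an eigenvalue-like quantity, and minimax optimality over classes of structural equation models. \citet{guo2020} and \citet{roy2023} give design-dependent conditions for the success of BSS itself. We know of no earlier bounds on the minimax sample size that match, up to a logarithm, for every covariance.

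Describing statistical difficulty by the number of models in a ball goes back to \citet{lecam1973} and \citet{birge1983}; see \citet{neykov2023} for Gaussian means under convex constraints. That theory estimates the distribution, and so pays for the dimension of the true model. For selection the coefficients are nuisance parameters, and paying for their dimension can cost a power of $s$.

Two convex sets of Gaussian means are optimally tested by a hyperplane, at no cost in dimension. \citet{goldenshluger2015} develop this principle and combine pairwise tests to handle $M$ hypotheses; see also \citet{juditsky2020}. The resulting guarantee of optimality loses a factor $\log M$ in sample size, which is of order $s\log(d/s)$ here. Theorem~\ref{thm:convex} reduces the loss to $\log\log M$, and to the logarithm of the dimension of the sets if that is smaller. Its proof borrows exponential reweighting from boosting \citep{freund1997,servedio2003}, reflected scores from \citet{page1954}, and the splitting of a Gaussian observation from \citet{nemirovski2000}.

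\subsection{Notation}
We write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean norm, and $\|h\|_A=(h\T Ah)^{1/2}$ for positive semidefinite $A$. Subscripts select coordinates, columns or blocks, as in $\beta_T$, $X_T$ and $\Sigma_{TT}$. The symbols $X$, $Y$ and $\epsilon$ also denote the stacked observations. The projection onto the span of $X_T$ is $\Pi_T$, and $\Pi_T^\perp=I-\Pi_T$. The indicator vector of $T$ is $\one_T$, and $\one=\one_{[d]}$. Balls are closed and logarithms are natural. The letters $c,C,C_0,\dots$ and the relations $\lesssim,\gtrsim,\asymp$ involve only universal constants. Maximum and minimum are $\vee$ and $\wedge$.

\section{Preliminaries}\label{sec:prelim}
Let $\Theta_{d,s}$ be the set of $\beta\in\R^d$ with exactly $s$ nonzero entries, each of magnitude at least $\betam$. Let $\Theta_d^s$ be the corresponding set with at most $s$ nonzero entries. Unless stated otherwise, $\Theta$ denotes either class. For fixed $\Sigma\succ0$ and $\delta\in(0,1/10]$, we seek an estimator $\widehat S$ of $S_*=\supp(\beta)$ with
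\begin{align}\label{eq:goal}
    \sup_{\beta\in\Theta}\prob_{\beta,\Sigma}(\widehat S\ne S_*)\le\delta\,.
\end{align}
There is no supremum over $\Sigma$. Estimators may use auxiliary randomness. We let $n^*(\Sigma)$ be the least $n$ for which~\eqref{eq:goal} is achievable with $\delta=1/10$.

\begin{definition}\label{def:count}
For a positive semidefinite matrix $A$, the \emph{local count} and the \emph{separation} of $\Theta$ are
\begin{align*}
    N_A(r)&:=\max_{\beta\in\Theta}\big|\{\supp(b): b\in\Theta,\ \|b-\beta\|_A\le\sigma r\}\big|\,,\\
    \rho_A&:=\inf\{\|b-b'\|_A/\sigma: b,b'\in\Theta,\ \supp(b)\ne\supp(b')\}\,.
\end{align*}
\end{definition}
We abbreviate $\rho=\rho_\Sigma$ and $\Lambda=\Lambda(\Sigma)$. Since $\Sigma\succ0$, we have $\rho>0$ and $\Lambda<\infty$. The definition of $\Lambda$, and the fact that $N_\Sigma(r)\ge2$ for $r>\rho$, give
\begin{align}\label{eq:basic}
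    N_\Sigma(r)\le(1+r^2)^\Lambda\le e^{\Lambda r^2}\,,\qquad \Lambda\ge\frac{\log 2}{\rho^2}\,.
\end{align}

\section{Selection among convex models}\label{sec:convex}
Once a support and its signs are fixed, the possible means $X\beta$ form a convex set. We therefore begin with a generic problem. We are given nonempty closed convex sets $K_1,\dots,K_M\subseteq\R^p$, each with a label. We observe $y\sim\cN(\mu,I_p)$, where $\mu\in K_J$ for an unknown $J$, and we must report the label of $K_J$.

Suppose that the labels are distinct and that error probability $1/10$ is achievable. Then Fano's inequality (Lemma~\ref{lem:fano}) shows that a ball of radius $r$ meets at most $\exp(5r^2/4)$ of the sets. This necessary condition is almost sufficient.

\begin{theorem}\label{thm:convex}
There is a universal constant $C_0$ with the following property. Let $\delta\in(0,1/2]$, let every $K_j$ have affine dimension at most $k$, where $k\ge1$, and put
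\begin{align*}
    \lambda=\frac{1}{C_0\log\big(2+(k\wedge\log M)\big)}\,.
\end{align*}
Assume that
\begin{enumerate}[label=(\roman*)]
    \item sets with different labels have squared distance at least $C_0\log(1/\delta)$;
    \item for every $r\ge0$, every ball of radius $r$ meets at most $2\exp(\lambda r^2)$ of the sets.
\end{enumerate}
Then there is a randomized rule that, for every $J$ and every $\mu\in K_J$, returns the label of $K_J$ with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:convex}. Two natural approaches do not give this result. Choosing the set nearest to $y$ compares residuals whose fluctuations grow with $k$. Testing all pairs calls for a union bound over the sets that come close to \emph{some} point of $K_J$, whereas (ii) counts only the sets close to \emph{one} point.

We instead test all remaining candidates together. Call a vector with law $\cN(\mu,I_p/t)$ a \emph{copy of precision $t$}. From $y$ one can generate independent copies whose precisions sum to one (Lemma~\ref{lem:split}).

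\paragraph{Elimination round.} The input is a number $H$ and a list $\cL$ of at most $e^H$ compact convex sets, all contained in a ball $B$ of diameter $D$. Take independent copies $y_1,\dots,y_m$ of precision $\tau=128\lambda/m$, with $m$ so large that $\tau D^2\le1$. Set $r=\sqrt{H/(4\lambda)}$. Each $j\in\cL$ has a score $E_j$, initially zero, which records the evidence against it. Write $Z=\sum_{j\in\cL}e^{-rE_j/4}$. For $i=1,\dots,m$, as long as $Z>4e^{H/4}$, do the following.
\begin{enumerate}
    \item Put $w_j=e^{-rE_j/4}/Z$. Find a point $z\in B$ that minimizes $\sum_j w_j\dist(\cdot,K_j)$ over $\R^p$.
    \item Choose subgradients $u_j$ of $\dist(\cdot,K_j)$ at $z$ with $\sum_jw_ju_j=0$. Define
    \begin{align*}
        f_j(x)=\dist(z,K_j)+\langle u_j,x-z\rangle\,.
    \end{align*}
    \item Replace each $E_j$ by $0\vee\big(E_j+\tau f_j(y_i)\big)$.
\end{enumerate}
If the final $Z$ is at most $4e^{H/4}$, return $\{j:E_j\le H/r\}$. Otherwise return the empty list.

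\begin{lemma}\label{lem:round}
Let $\lambda>0$ and $H\ge6$. Suppose that the sets in $\cL$ satisfy (ii), and that $\mu\in K_J$ with $J\in\cL$. Then the returned list has at most $e^{3H/4}$ members, and it contains $J$ with probability at least $1-3e^{-H/256}$.
\end{lemma}

The proof is in Appendix~\ref{app:round}. Each $f_j$ is affine and nonpositive on $K_j$, so the true set collects no evidence on average, wherever $\mu$ lies in it. On the other hand, $\sum_jw_jf_j$ is a constant function. By (ii) this constant is at least $r/2$, because the weights are too spread out for most of them to sit near $z$. Every copy therefore gives evidence against the list as a whole. Each round costs the same precision and reduces the bound on $\log|\cL|$ by a quarter.

\section{Optimality with known sparsity}\label{sec:known}
In this section the estimator is given $s$, either as the exact sparsity or as an upper bound. For a family $\cS$ of supports, let $\Theta(\cS)$ be the set of vectors whose support is in $\cS$ and whose nonzero entries have magnitude at least $\betam$. Fix a large universal constant $\kappa$.

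\begin{definition}\label{def:adm}
Let $X$ be a matrix with $d$ columns, and let $\cS$ be a family of supports of size at most $s$. The pair $(X,\cS)$ is \emph{$s$-admissible} if the following hold.
\begin{enumerate}[label=(\alph*)]
    \item $\|X(b-b')\|^2\ge\kappa\sigma^2\log(1/\delta)$ whenever $b,b'\in\Theta(\cS)$ have different supports.
    \item For all $b\in\Theta(\cS)$ and $r\ge0$, the vectors $b'\in\Theta(\cS)$ with $\|X(b-b')\|\le\sigma r$ have at most $\exp\big(r^2/(\kappa\log(2s))\big)$ different supports.
    \item For each $T\in\cS$, the matrix $X_T\T X_T$ is invertible, and at most one diagonal entry of its inverse exceeds $\betam^2/\big(\kappa\sigma^2\log(s/\delta)\big)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:generic}
If $(X,\cS)$ is $s$-admissible, then there is a randomized rule that recovers the support of every $\beta\in\Theta(\cS)$ from $Y\sim\cN(X\beta,\sigma^2I)$ with probability at least $1-\delta/2$.
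\end{lemma}

Condition (c) deals with the fact that one support corresponds to as many as $2^s$ convex sets. It lets us estimate all signs but one before applying Theorem~\ref{thm:convex}. It imposes no further restriction on the design, because separation of the supports already controls the signs.

\begin{lemma}\label{lem:sign}
Let $A$ be positive semidefinite with positive diagonal, and suppose $\rho_A>0$. For every support $T$ of a vector in $\Theta$, the matrix $A_{TT}$ is invertible, and at most one diagonal entry of its inverse exceeds $2\betam^2/(\sigma\rho_A)^2$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:generic}. We can now define the estimator $\widehat S$ for random designs. Take two disjoint subsamples $(X',Y')$ and $(X'',Y'')$ of size $m=\lfloor n/2\rfloor$. Use the first to form the list
\begin{align}\label{eq:list}
    \cS=\big\{\supp(b): b\in\Theta,\ \|Y'-X'b\|^2\le2m\sigma^2\big\}\,.
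\end{align}
If $\cS$ is nonempty and $(X'',\cS)$ is $s$-admissible, apply the rule of Lemma~\ref{lem:generic} to $Y''$. Otherwise return the empty set. No step uses $\Sigma$.

\begin{theorem}\label{thm:ub}
Assume $1\le s\le d/2$ and $\delta\le1/10$. For every $\Sigma\succ0$, the estimator $\widehat S$ satisfies~\eqref{eq:goal} if
\begin{align}\label{eq:ub}
    n\ge C\bigg(s+\Lambda\log(2s)+\frac{\log(1/\delta)}{\rho^2\wedge1}\bigg)\,.
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:ub}. The sample size~\eqref{eq:ub} can be much smaller than $s\log(d/s)$, so the design need not preserve the norms of all sparse vectors. The screening step~\eqref{eq:list} leaves few enough supports for norms to be preserved on those. The matching lower bound uses standard arguments, given in Appendix~\ref{app:lb}.

\begin{theorem}\label{thm:lb}
Assume $1\le s\le d/2$ and $\delta\le1/10$. For every $\Sigma\succ0$, if some estimator, which may depend on $\Sigma$, satisfies~\eqref{eq:goal}, then
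\begin{align*}
    n\ge s\vee\frac45\Lambda\vee\frac{\log(1/(4\delta))}{\log(1+\rho^2)}\,.
\end{align*}
\end{theorem}

Together with~\eqref{eq:basic}, these theorems prove~\eqref{eq:main}. When $\rho\le1$, the terms involving $\delta$ also agree up to a constant. In particular, knowing $\Sigma$ can save at most a factor of order $\log(2s)$ in $n^*(\Sigma)$.

\begin{remark}
To compare with~\eqref{eq:classrate}, take $\Theta=\Theta_{d,s}$ and let $\Sigma$ be in the class of \citet{gao2025}. Then $\|\beta-b\|_\Sigma^2\ge\omega\betam^2|\supp(\beta)\setminus\supp(b)|$, so $\log N_\Sigma(r)\le2r^2\sigma^2\log d/(\omega\betam^2)$. Using this for $r\le1$, and $N_\Sigma(r)\le\binom ds$ for $r>1$, bounds $\Lambda$ by a constant times~\eqref{eq:classrate}. Thus we recover their upper bound up to the factor $\log(2s)$, which BSS does not pay on that class.
\end{remark}

The same lemmas settle the fixed design problem.

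\begin{theorem}\label{thm:fixed}
Assume $1\le s\le d/2$ and $\delta\le1/10$. Let $X\in\R^{n\times d}$ have no zero column, and let $Y\sim\cN(X\beta,\sigma^2I_n)$ with $\beta\in\Theta$. Put $A=X\T X$ and $\Lambda_X=\sup_{r>0}r^{-2}\log N_A(r)$.
\begin{enumerate}
    \item If $\Lambda_X\le c/\log(2s)$ and $\rho_A^2\ge C\log(1/\delta)$, some estimator has worst-case error at most $\delta$.
    \item If $\Lambda_X>5/4$, every estimator has worst-case error greater than $1/10$.
\end{enumerate}
For $\delta=1/10$, the condition on $\rho_A$ follows from the condition on $\Lambda_X$.
\end{theorem}
\begin{proof}
As in~\eqref{eq:basic}, $\rho_A^2\ge(\log2)/\Lambda_X$, which gives the last claim for small $c$. For the first claim, let $\cS$ consist of all supports of $\Theta$. Conditions (a) and (b) hold by assumption. For small $c$ and large $C$ we have $\rho_A^2\ge2\kappa\log(s/\delta)$, so Lemma~\ref{lem:sign} gives (c). Now apply Lemma~\ref{lem:generic}. For the second claim, choose $r$ with $\log N_A(r)>5r^2/4$. The corresponding $N_A(r)$ distributions are within divergence $r^2/2$ of a common Gaussian, and Lemma~\ref{lem:fano} applies.
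\end{proof}

\section{Optimality with unknown sparsity}\label{sec:unknown}
Admissibility can be checked without looking at $Y''$, so the data can choose the sparsity level. For $1\le k\le d/2$, let $\cS_k$ be the list~\eqref{eq:list} formed with $\Theta=\Theta_d^k$. Let $\widehat k$ be the largest $k$ for which $\cS_k$ is nonempty and $(X'',\cS_k)$ is $k$-admissible. Define $\widehat S^{\mathrm{ad}}$ by applying the rule of Lemma~\ref{lem:generic} to $\cS_{\widehat k}$ and $Y''$. If there is no such $k$, return the empty set. This estimator depends only on $\sigma$, $\betam$ and $\delta$.

\begin{theorem}\label{thm:adapt}
Let $\delta\le1/10$. For every $\Sigma\succ0$ and every $1\le s\le d/2$, if $n$ satisfies~\eqref{eq:ub} with $\Lambda$ and $\rho$ computed for $\Theta_d^s$, then
\begin{align*}
    \sup_{\beta\in\Theta_d^s}\prob_{\beta,\Sigma}(\widehat S^{\mathrm{ad}}\ne S_*)\le\delta\,.
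\end{align*}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:screen}, with probability at least $1-\delta/2$ the list $\cS_s$ contains $S_*$ and $(X'',\cS_s)$ is $s$-admissible. In that case $\widehat k\ge s$, and so $S_*\in\cS_s\subseteq\cS_{\widehat k}$. Both $\widehat k$ and $\cS_{\widehat k}$ are functions of $(X',Y',X'')$. Conditionally on these variables, Lemma~\ref{lem:generic} bounds the remaining error by $\delta/2$.
\end{proof}

The sample size involves only the submatrices of $\Sigma$ of order $2s$. Larger sets of covariates may be arbitrarily close to collinear.

\section{Limits of subset selection and of two-point bounds}\label{sec:limits}
We first show that a different estimator is needed. Consider rules of the form
\begin{align}\label{eq:pls}
    \widehat T\in\argmin_{|T|=s}\big\{\rss(T)+\pen(T,X)\big\}\,.
\end{align}
Here $\rss(T)$ is the minimum of $\|Y-Xb\|^2$, either over all $b$ supported in $T$ or over the $b\in\Theta_{d,s}$ with support $T$. The real-valued penalty is arbitrary, and may depend on $\Sigma$, $\sigma$ and $\betam$. This covers BSS and maximum likelihood over $\Theta_{d,s}$.

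\begin{theorem}\label{thm:bss}
Let $d=2s$, $\sigma=\betam=1$, $\Theta=\Theta_{d,s}$ and $\Sigma=(I_d+s\one\one\T)^{-1}$. Then $\Lambda\asymp\rho^{-2}\asymp s$, so $\widehat S$ has error at most $1/10$ with $O(s\log(2s))$ samples. However, if $n/s\to\infty$ and $n/s^{3/2}\to0$, then every rule~\eqref{eq:pls} satisfies
\begin{align*}
    \sup_{\beta\in\Theta}\prob_{\beta,\Sigma}(\widehat T\ne S_*)\ge\frac12-o(1)\,.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:bss}. The covariates here are equicorrelated and their sum is nearly constant. Two disjoint supports then differ in a single weak direction, while their residual sums of squares also collect noise from about $2s$ other directions.

In this example the closest pair of models determines $\Lambda$. One might hope that $\rho^{-2}$ always gives the sample complexity up to logarithmic factors. For $\rho\le1$ the definitions give only $\rho^{-2}\lesssim\Lambda\lesssim\rho^{-2}s\log d$, and the upper end is attained as well.

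\begin{theorem}\label{thm:dense}
Let $\sigma=\betam=1$ and let $s$ be a sufficiently large multiple of $10$. There are $d=s^{O(1)}$ and $\Sigma_0\succ0$ such that, for $\Theta=\Theta_{d,s}$ and every positive multiple $\Sigma$ of $\Sigma_0$,
\begin{align*}
    n^*(\Sigma)\gtrsim\Lambda(\Sigma)\gtrsim\frac{s\log d}{\rho_\Sigma^2}\,.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:dense}. It builds a real analogue of a locally dense code \citep{dumer2003}. The idea of using a random integer matrix with many sparse kernel vectors, but no two-dimensional space of them on a small support, comes from \citet{bhattiprolu2025}.

\section{Conclusion}
For each design covariance, the sample complexity of exact variable selection is determined, up to a factor $\log(2s)$, by the number of supports in a prediction ball. One estimator attains this bound without knowing the covariance, and it can adapt to the sparsity. Subset selection is optimal against the worst covariance in an eigenvalue class, yet it can lose a power of $s$ on a particular one.

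We do not know whether the factor $\log(2s)$ is necessary. It arises from the fresh copies used in successive elimination rounds and from estimating the signs. The generation of copies also relies on Gaussian noise of known variance, and it would be useful to remove this requirement.

\appendix

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
\begin{proof}
The functions $\dist(\cdot,K_j)$ are convex and $1$-Lipschitz, and projecting onto $B$ increases none of them. Hence their weighted sum has a global minimizer $z\in B$. The sum rule for subdifferentials gives vectors $u_j$ as required, with $\|u_j\|\le1$. We fix measurable choices throughout.

The subgradient inequality gives $f_j\le\dist(\cdot,K_j)$. Also $f_j(\mu)\ge-\|\mu-z\|$. Since $\mu\in K_J\subseteq B$,
\begin{align}\label{eq:f1}
    f_J(\mu)\le0\,,\qquad |f_j(\mu)|\le D\quad\text{for all }j\,.
\end{align}
Whenever a step is taken, every weight is at most $1/Z<e^{-H/4}/4$. By (ii), at most $2e^{\lambda r^2}=2e^{H/4}$ sets are within distance $r$ of $z$. These carry less than half of the weight. Since $\sum_jw_ju_j=0$,
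\begin{align}\label{eq:f2}
    \sum_jw_jf_j(\mu)=\sum_jw_j\dist(z,K_j)\ge r/2\,.
\end{align}

\emph{Size of the list.} Each returned index contributes at least $e^{-H/4}$ to $Z\le4e^{H/4}$. So there are at most $4e^{H/2}\le e^{3H/4}$ of them.

\emph{The potential falls.} Put $\eta=r/4$ and write $y_i=\mu+g_i/\sqrt\tau$ with $g_i$ standard Gaussian. Let $Z_i$ be the value of $Z$ after step $i$. Truncating a score at zero can only decrease $Z_i$. So if step $i$ is taken,
\begin{align*}
    Z_i\le Z_{i-1}\sum_jw_j\exp\big(-\eta\tau f_j(\mu)-\eta\sqrt\tau\langle u_j,g_i\rangle\big)\,.
\end{align*}
Take the expectation over $g_i$. Then apply Hoeffding's lemma to $f_j(\mu)$ with $j$ drawn from $w$, using~\eqref{eq:f1} and~\eqref{eq:f2}. As $\tau D^2\le1$, we get
\begin{align*}
    \E[Z_i\mid g_1,\dots,g_{i-1}]\le Z_{i-1}\exp\Big(-\frac{\eta\tau r}{2}+\frac{\eta^2\tau^2D^2}{2}+\frac{\eta^2\tau}{2}\Big)\le Z_{i-1}e^{-r^2\tau/16}\,.
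\end{align*}
Now $Z_0\le e^H$ and $mr^2\tau/16=2H$. Iterating gives $\E[Z_m;\text{all $m$ steps are taken}]\le e^{-H}$. By Markov's inequality, the final $Z$ exceeds $4e^{H/4}$ with probability at most $e^{-H}$.

\emph{The true set survives.} Let $V_0=0$. Let $V_i-V_{i-1}=\sqrt\tau\langle u_J,g_i\rangle$ if step $i$ is taken, and $V_i=V_{i-1}$ otherwise. By~\eqref{eq:f1}, $\tau f_J(y_i)\le V_i-V_{i-1}$ at every step taken. By induction, the score $E_J$ after step $i$ is at most $V_i-\min_{l\le i}V_l$, and hence at most $2\max_l|V_l|$. The increments of $V$ are conditionally centered Gaussian with variance at most $\tau$. The exponential maximal inequality gives
\begin{align*}
    \prob(E_J>H/r)\le2\exp\Big(-\frac{(H/(2r))^2}{2m\tau}\Big)=2e^{-H/256}\,.
\end{align*}
Adding the two failure probabilities completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}
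\begin{proof}
The rule has three stages, which use independent copies. If a stage cannot be carried out, the rule returns an arbitrary label.

\emph{Stage 1: least squares.} Take a copy $y_0=\mu+g/\sqrt t$ of precision $t=34\lambda$. Put $Q=2(k+1)+4\log(64/\delta)$, and keep the indices $j$ with
\begin{align*}
    t\dist^2(y_0,K_j)\le\min_l t\dist^2(y_0,K_l)+2Q\,.
\end{align*}
For the analysis, let $a_j=\dist(\mu,K_j)$ and number the sets so that $a_1\le a_2\le\cdots$. By (ii), $j\le2\exp(\lambda a_j^2)$. Let $G_j$ be the norm of the projection of $g$ onto the linear span of $K_j-\mu$, which has dimension at most $k+1$. Apply Lemma~\ref{lem:gauss}(a) with $x=\log(16j^2/\delta)$ and take a union bound. With probability at least $1-\delta/8$, for all $j$,
\begin{align*}
    G_j^2\le2(k+1)+4\log(16j^2/\delta)\le Q+8\lambda a_j^2\,.
\end{align*}
On this event, every $v\in K_j$ satisfies
\begin{align*}
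    t\big(\|y_0-v\|^2-\|y_0-\mu\|^2\big)&=t\|v-\mu\|^2-2\sqrt t\,\langle g,v-\mu\rangle\\
    &\ge\frac t2\|v-\mu\|^2-2G_j^2\;\ge\;\lambda a_j^2-2Q\,.
\end{align*}
Thus $\Delta_j:=t\big(\dist^2(y_0,K_j)-\|y_0-\mu\|^2\big)\ge\lambda a_j^2-2Q$ for all $j$, while $\Delta_J\le0$. It follows that $J$ is kept. Every kept index has $\Delta_j\le2Q$, and so $\lambda a_j^2\le4Q$. By (ii), at most $e^{4Q+1}$ indices are kept.

Let $B$ be the ball about $y_0$ of radius $\sqrt{8p/(\delta t)}$. By Markov's inequality, $\mu\in B$ with probability at least $1-\delta/8$. Replace each kept set by its intersection with $B$, and discard empty sets. Conditions (i) and (ii) continue to hold.

\emph{Stage 2: elimination.} Let $H_i=(4/3)^iC_1\log(1/\delta)$ for $i\ge0$. Choose $C_1$ so that, for all $\delta\le1/2$,
\begin{align*}
    H_0\ge6\qquad\text{and}\qquad\sum_{i\ge1}3e^{-H_i/256}\le\delta/4\,.
\end{align*}
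Let $R\ge0$ be the least integer with $H_R\ge(4Q+1)\wedge\log M$. Since $4Q+1\lesssim kH_0$, we have $R\lesssim\log(2+(k\wedge\log M))$. Run elimination rounds with $H=H_R,H_{R-1},\dots,H_1$. Apply Lemma~\ref{lem:round} to each round, conditionally on the earlier copies. If Stage 1 succeeded, then with probability at least $1-\delta/4$ the final list contains $J$ and has at most $e^{H_0}=\delta^{-C_1}$ members. The first two stages use total precision $(34+128R)\lambda$, which is at most $1/2$ for large $C_0$.

\emph{Stage 3: pairwise tests.} Take a copy of precision $1/2$. For two remaining sets with different labels, consider the perpendicular bisector of a closest pair of their points. Each set lies on its own side of this hyperplane, with margin half the distance between the sets. A set wins the comparison if the copy lies strictly on its side. Return the label of a set that wins all its comparisons.

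By (i) and the Gaussian tail bound, $K_J$ fails to win a given comparison with probability at most $\delta^{C_0/16}$. For large $C_0$, it therefore wins them all with probability at least $1-\delta^{C_0/16-C_1}\ge1-\delta/4$. In that case no set with another label wins all its comparisons. The failure probabilities of the three stages sum to less than $\delta$.
\end{proof}

\section{Proof of Lemmas~\ref{lem:generic} and~\ref{lem:sign}}\label{app:generic}
\begin{proof}[Proof of Lemma~\ref{lem:generic}]
By Lemma~\ref{lem:split}, generate independent $Y_1,Y_2\sim\cN(X\beta,2\sigma^2I)$. For each nonempty $T\in\cS$, let $\widehat b^{\,T}$ be the least squares coefficients of $Y_1$ on $X_T$. Let $i_T$ index a largest diagonal entry of $(X_T\T X_T)^{-1}$. Define two polyhedra, both labelled $T$:
\begin{align*}
    K_{T,\pm}=\Big\{\frac{X_Tb}{\sqrt2\,\sigma}:\ b\in\R^T,\ \pm b_{i_T}\ge\betam,\ \sign(\widehat b^{\,T}_i)\,b_i\ge\betam\text{ for }i\ne i_T\Big\}\,.
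\end{align*}
If $\emptyset\in\cS$, represent it by the set $\{0\}$.

For $T=S_*$ the coefficients $\widehat b^{\,T}_i$ are Gaussian with means $\beta_i$. By (c), each one with $i\ne i_T$ has the wrong sign with probability at most $(\delta/s)^{\kappa/4}$. So with probability at least $1-\delta/4$, the mean $\mu=X\beta/(\sqrt2\sigma)$ lies in a set labelled $S_*$.

Condition on $Y_1$, and apply Theorem~\ref{thm:convex} to $Y_2/(\sqrt2\sigma)\sim\cN(\mu,I)$ with $k=s$ and error level $\delta/4$. For large $\kappa$, condition (i) follows from (a). If a ball of radius $r$ contains the points given by $b$ and $b'$, then $\|X(b-b')\|\le2\sqrt2\sigma r$. By (b), the ball meets at most $2\exp\big(8r^2/(\kappa\log(2s))\big)$ sets. Since $\log(2+s)\le2\log(2s)$, this gives (ii) when $\kappa\ge16C_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
We first show that
\begin{align}\label{eq:two}
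    \supp(h)\subseteq T,\quad |h_i|\wedge|h_j|\ge\betam\text{ for some }i\ne j\quad\Longrightarrow\quad\|h\|_A\ge\sigma\rho_A\,.
\end{align}
Pick $l\notin T$. Let $b$ equal $h_i$ at $i$, equal $\betam+\|h\|$ on $(T\setminus\{i,j\})\cup\{l\}$, and vanish elsewhere. Then $b$ and $b-h$ both belong to $\Theta$. Their supports are $(T\cup\{l\})\setminus\{j\}$ and $(T\cup\{l\})\setminus\{i\}$, which proves~\eqref{eq:two}.

By~\eqref{eq:two} and rescaling, a null vector of $A_{TT}$ has at most one nonzero entry. The diagonal is positive, so $A_{TT}$ is invertible. Let $\Gamma=A_{TT}^{-1}$ and fix $i\ne j$ in $T$. Write $\Gamma_{ij}=\zeta\theta\sqrt{\Gamma_{ii}\Gamma_{jj}}$ with $\zeta\in\{\pm1\}$ and $\theta\ge0$, and set
\begin{align*}
    h=\frac{1}{1+\theta}\,\Gamma\Big(\frac{e_i}{\sqrt{\Gamma_{ii}}}+\frac{\zeta e_j}{\sqrt{\Gamma_{jj}}}\Big)\,.
\end{align*}
Then $|h_i|=\sqrt{\Gamma_{ii}}$, $|h_j|=\sqrt{\Gamma_{jj}}$ and $\|h\|_A^2=2/(1+\theta)\le2$. Applying~\eqref{eq:two} to $\betam h/\sqrt{\Gamma_{ii}\wedge\Gamma_{jj}}$ gives $\Gamma_{ii}\wedge\Gamma_{jj}\le2\betam^2/(\sigma\rho_A)^2$.
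\end{proof}

\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}
The theorem follows from the next lemma by applying Lemma~\ref{lem:generic} conditionally on $(X',Y',X'')$.

\begin{lemma}\label{lem:screen}
Suppose~\eqref{eq:ub} holds and $\beta\in\Theta$. With probability at least $1-\delta/2$, the list~\eqref{eq:list} contains $S_*$ and $(X'',\cS)$ is $s$-admissible.
\end{lemma}
\begin{proof}
By~\eqref{eq:ub} we may assume $m\ge32s\vee24\Lambda$. By Lemma~\ref{lem:gauss}(a), the event $\mathcal E=\{\|\epsilon'\|^2\le2m\sigma^2\}$ fails with probability at most $e^{-m/12}$. On $\mathcal E$ we have $S_*\in\cS$.

\emph{The list is short.} For a support $T$ of $\Theta$, put
\begin{align*}
    a_T=\inf\{\|b-\beta\|_\Sigma/\sigma: b\in\Theta,\ \supp(b)=T\}\,.
\end{align*}
By~\eqref{eq:basic}, at most $(1+r^2)^\Lambda$ supports have $a_T<r$. Choose $U\supseteq S_*\cup T$ with $|U|=2s$. Then $G=X'_U\Sigma_{UU}^{-1/2}$ is an $m\times2s$ standard Gaussian matrix. If $\mathcal E$ holds and $T\in\cS$, some $b\in\Theta$ with support $T$ has $\|X'(b-\beta)\|\le2\sigma\sqrt{2m}$. The smallest singular value of $G$ is then at most $2\sqrt{2m}/a_T$. For $a_T\ge16$, Lemma~\ref{lem:gauss}(c) gives
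\begin{align*}
    \prob(\mathcal E,\ T\in\cS)\le(16/a_T)^{m/2}\,.
\end{align*}
For $i\ge8$, at most $(1+4^{i+1})^\Lambda\le2^{3i\Lambda}\le2^{im/8}$ supports have $2^i\le a_T<2^{i+1}$. For each of them the displayed probability is at most $2^{-im/4}$. Summing over $i$ shows that, outside a further event of probability at most $2^{1-m}$, every $T\in\cS$ has $a_T<2^8$. In that case $|\cS|\le2^{17\Lambda}$.

\emph{The second design preserves norms on the list.} Condition on such a list. Apply Lemma~\ref{lem:gauss}(b) to each union $T\cup T'$ with $T,T'\in\cS$. With probability at least $1-2^{34\Lambda}e^{-m/32}$,
\begin{align}\label{eq:iso}
    \|X''h\|^2\ge\frac m4\|h\|_\Sigma^2\qquad\text{whenever }\supp(h)\subseteq T\cup T',\quad T,T'\in\cS\,.
\end{align}
Under~\eqref{eq:ub} with large $C$, the three failure probabilities sum to at most $\delta/2$.

\emph{Admissibility.} By~\eqref{eq:ub} and~\eqref{eq:basic}, we may also assume
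\begin{align*}
    m\rho^2\ge8\kappa\log(s/\delta)\qquad\text{and}\qquad m\ge4\kappa\Lambda\log(2s)\,.
\end{align*}
The first inequality and~\eqref{eq:iso} give (a). By~\eqref{eq:iso}, the count in (b) is at most $N_\Sigma(2r/\sqrt m)\le\exp(4\Lambda r^2/m)$, so the second inequality gives (b). Finally,~\eqref{eq:iso} implies $\big((X''_T)\T X''_T\big)^{-1}\preceq(4/m)\Sigma_{TT}^{-1}$. By Lemma~\ref{lem:sign}, at most one diagonal entry of this matrix exceeds $8\betam^2/(m\sigma^2\rho^2)$. This gives (c).
\end{proof}

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
\begin{proof}
\emph{The term $\Lambda$.} Fix $r$ with $N=N_\Sigma(r)\ge2$. Choose $\beta$ and $b_1,\dots,b_N\in\Theta$, the latter with distinct supports, such that $\|b_j-\beta\|_\Sigma\le\sigma r$. Let $P_j$ be the law of one observation under $b_j$. Let $P_0$ be the law with $X\sim\cN(0,\Sigma)$ and $Y\mid X\sim\cN(X\T\beta,\sigma^2(1+r^2))$. Then
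\begin{align*}
    \mathbf{KL}(P_j\|P_0)=\frac12\Big(\log(1+r^2)+\frac{1+\|b_j-\beta\|_\Sigma^2/\sigma^2}{1+r^2}-1\Big)\le\frac12\log(1+r^2)\,.
\end{align*}
Lemma~\ref{lem:fano} gives $\frac n2\log(1+r^2)\ge\frac25\log N$. Hence $n\ge\frac45\Lambda$.

\emph{The term involving $\delta$.} Let $b,b'\in\Theta$ have different supports, with $\|b-b'\|_\Sigma=\sigma r$. The Hellinger affinity for one observation is
\begin{align*}
    \E\exp\big(-(X\T(b-b'))^2/(8\sigma^2)\big)=(1+r^2/4)^{-1/2}\,.
\end{align*}
The two error probabilities of a test sum to at least half the squared affinity of the samples \citep[Lemma~2.3]{tsybakov2009}. Thus $4\delta\ge(1+r^2)^{-n}$. Now let $r$ approach $\rho$.

\emph{The term $s$.} Clearly $n\ge1$. Suppose $1\le n\le s-1$, and let $U=[s-1]$. Draw $\beta_U\sim\cN(0,L^2I)$, set $\beta_j=\betam$ for one $j\in\{s,s+1\}$, and set the other entries to zero. Given $X$ and $j$,
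\begin{align*}
    Y\sim\cN\big(\betam X_j,\ \sigma^2I_n+L^2X_UX_U\T\big)\,.
\end{align*}
The matrix $X_UX_U\T$ is almost surely invertible. As $L\to\infty$, the total variation distance between the two laws of $(X,Y)$ therefore tends to zero, while $\prob(\beta\in\Theta)\to1$. The worst-case error is then at least $1/2$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:bss}}\label{app:bss}
\begin{proof}
Write $h=a\one+h'$ with $h'\perp\one$. Then $\|h\|_\Sigma^2=a^2d/(1+sd)+\|h'\|^2$. Suppose $\beta,\beta+h\in\Theta$ and $\|h\|_\Sigma\le1/4$. Every entry of $h$ is then within $1/4$ of $a$. So on the $s$ coordinates where $\beta$ vanishes, the entries of $\beta+h$ are either all zero or all nonzero. The support of $\beta+h$ is thus $\supp(\beta)$ or its complement, and the latter requires $|a|\ge3/4$. It follows that $N_\Sigma(1/4)\le2$ and $\rho^2\gtrsim1/s$. Also $\rho^2\le\|\one\|_\Sigma^2\le1/s$, and $N_\Sigma(r)\le4^s$ for all $r$. Hence $\Lambda\asymp\rho^{-2}\asymp s$.

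For the lower bound, let $S=[s]$, $T=[d]\setminus S$, $\beta=2\cdot\one_S$ and $\beta'=-2\cdot\one_T$. The vector $v=X(\beta-\beta')=2X\one$ has independent Gaussian entries of variance at most $4/s$. So $\|v\|^2=O_P(n/s)=o_P(\sqrt s)$.

\emph{The constraints are inactive.} Under $\beta$ we have $Y=X\beta'+v+\epsilon$. Write $v=X_T\gamma+\xi$, where $\gamma=2\Sigma_{TT}^{-1}\one_T/(1+sd)$ and $\xi$ is independent of $X_T$, with entries of variance at most $4/s$. Since $\Sigma_{TT}\succeq I/2$, we have $\|\gamma\|\to0$. Lemma~\ref{lem:gauss}(b) also shows that $(X_T\T X_T)^{-1}$ has operator norm $O_P(1/n)$. The least squares coefficients on $T$ therefore differ from $-2$ by at most $\|\gamma\|+O_P(\sqrt{(\log s)/n})=o_P(1)$, uniformly. Likewise, those on $S$ are $2+o_P(1)$. By symmetry the same holds under $\beta'$. With probability tending to one, the two versions of $\rss$ thus agree on $S$ and $T$.

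\emph{The residuals do not separate the models.} Let $W=\|\Pi_T^\perp Y\|^2-\|\Pi_S^\perp Y\|^2$ and $W_0=\epsilon\T(\Pi_S-\Pi_T)\epsilon$. Then
\begin{align*}
    W&=W_0+\|\Pi_T^\perp v\|^2+2\langle\Pi_T^\perp v,\epsilon\rangle\quad\text{under }\beta\,,\\
    W&=W_0-\|\Pi_S^\perp v\|^2+2\langle\Pi_S^\perp v,\epsilon\rangle\quad\text{under }\beta'\,.
\end{align*}
In both cases $W=W_0+o_P(\sqrt s)$.

The span of $X_T$ contains the $(s-1)$-dimensional space $\{X_Th:h\perp\one_T\}$. This space is uniformly distributed, and it is independent of $X_S$ because $\Sigma_{ST}h=0$ for such $h$. Hence $\E\tr(\Pi_S\Pi_T)\le1+s^2/n=o(s)$. The eigenvalues $\alpha_i\in[-1,1]$ of $\Pi_S-\Pi_T$ therefore satisfy $\sum_i\alpha_i=0$ and $\sum_i\alpha_i^2=2s-o_P(s)$. By the Berry--Esseen theorem, the conditional law of $W_0/(2\sqrt s)$ given $X$ converges to $\cN(0,1)$ in Kolmogorov distance, in probability.

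Put $\theta(X)=\pen(S,X)-\pen(T,X)$. When the constraints are inactive, the rule can select $S$ only if $W\ge\theta(X)$, and it can select $T$ only if $W\le\theta(X)$. By the normal limit, $W_0$ falls within $o(\sqrt s)$ of $\theta(X)$ with probability $o(1)$. Hence $\prob_\beta(\widehat T=S)+\prob_{\beta'}(\widehat T=T)\le1+o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dense}}\label{app:dense}
\begin{proof}
Choose a prime $q\in[s^{10},2s^{10}]$, and put $d=q^{120}$, $m=100s$ and $k=11s/10$. Let $F$ be an $m\times d$ matrix with independent entries, uniform on the $q$ integers of magnitude less than $q/2$. Call an $s$-set $T$ a \emph{solution} if $F\one_T=0$, and let $Z$ be the number of solutions. Call a $k$-set $U$ \emph{bad} if $F_U$ has rank at most $k-2$.

\emph{A matrix with many solutions and no bad set.} Let $\pi$ be the probability that $s$ entries sum to zero. By symmetry, $\pi$ is the probability that two independent sums of $s/2$ entries coincide. Such a sum takes at most $qs$ values, so $\pi\ge1/(qs)\ge q^{-1.1}$. Therefore
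\begin{align*}
    \E Z\ge(d/s)^sq^{-1.1m}\ge q^{9.9s}\,.
\end{align*}
Let $\prob^*$ be the law with density $Z/\E Z$. It is the average over $T$ of the law of $F$ conditioned on $T$ being a solution. Clearly $\prob^*(Z<\E Z/2)\le1/2$.

Under the original law, a column lies in the span of at most $k$ given other columns with probability at most $q^{k-m}$. Indeed, a vector in that span is determined by $k$ suitable coordinates. Now condition on $T$ being a solution, and delete any one column of $T$. The remaining columns have density at most $(q\pi)^{-m}\le q^{10s}$ relative to their original law.

If $U$ is bad, two of its columns lie in the span of the columns of $U$ preceding them. So the conditional probability that some $U\not\supseteq T$ is bad is at most
\begin{align*}
    q^{10s}d^kk^2q^{2(k-m)}=k^2q^{-55.8s}\,.
\end{align*}
If $U\supseteq T$ is bad, its columns remain dependent after one column of $T$ is deleted. The conditional probability that some such $U$ is bad is at most
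\begin{align*}
    q^{10s}d^{k-s}kq^{k-m}=kq^{-76.9s}\,.
\end{align*}
For large $s$ we may therefore fix $F$ with at least $q^{9s}=d^{3s/40}$ solutions and no bad set.

\emph{The covariance.} Since no set is bad, the vectors of $\ker F$ with at most $k$ nonzero entries lie on finitely many lines. Choose $a\in[1,2]^d$ orthogonal to none of these lines, and let $V=\ker F\cap a^\perp$. Every nonzero vector of $V$ has more than $k$ nonzero entries.

Let $\mathcal D$ be the set of differences $b-b'$, where $b,b'\in\Theta$ have different supports. It is a finite union of polyhedra, and so it is closed. If such a difference lies in $V$, the union of the two supports has more than $k$ elements. Their symmetric difference then has more than $s/5$ elements, so $\|b-b'\|^2>s/5$. The compact set $\{h\in\mathcal D:\|h\|^2\le s/5\}$ is thus disjoint from $V$. Let $P$ be the projection onto $V^\perp$. For large enough $L$, the matrix $\Sigma_0=I_d/s+LP$ has $\rho_{\Sigma_0}^2\ge1/5$.

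For each solution $T$, put $b_T=2s\one_T/\langle a,\one_T\rangle$. Its nonzero entries lie in $[1,2]$, so $b_T\in\Theta$. The difference of two such vectors lies in $V$ and has squared Euclidean norm at most $8s$. For $\Sigma=\alpha\Sigma_0$ we conclude that $N_\Sigma(\sqrt{8\alpha})\ge d^{3s/40}$ and $\rho_\Sigma^2\ge\alpha/5$. Hence
\begin{align*}
    \Lambda(\Sigma)\ge\frac{3s\log d}{320\alpha}\ge\frac{3s\log d}{1600\rho_\Sigma^2}\,,
\end{align*}
and Theorem~\ref{thm:lb} completes the proof.
\end{proof}

\section{Auxiliary lemmas}
\begin{lemma}\label{lem:split}
Let $t_1,\dots,t_m>0$ have sum at most one. From $y\sim\cN(\mu,I)$ one can generate independent vectors $y_i\sim\cN(\mu,I/t_i)$ without knowing $\mu$.
\end{lemma}
\begin{proof}
By adding an unused copy, assume that the sum is one. Draw independent $\xi_i\sim\cN(0,I/t_i)$, and let $\bar\xi=\sum_it_i\xi_i$. Then $\bar\xi\sim\cN(0,I)$ is independent of $(\xi_i-\bar\xi)_i$. So the vectors $y_i=y+\xi_i-\bar\xi$ have the same joint law as the vectors $\mu+\xi_i$.
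\end{proof}

The next bounds are standard. Parts (a) and (b) follow from Gaussian concentration; see \citet[Theorem~II.13]{davidson2001} for (b). Part (c) follows from \citet{chen2005}, in the form stated by \citet[Proposition~A.3]{halko2011}.
\begin{lemma}\label{lem:gauss}
Let $g\sim\cN(0,I_k)$. Let $G$ be an $m\times k$ standard Gaussian matrix with smallest singular value $s_{\min}(G)$.
\begin{enumerate}[label=(\alph*)]
    \item For $x\ge0$, $\prob(\|g\|>\sqrt k+\sqrt{2x})\le e^{-x}$.
    \item If $m\ge16k$, then $\prob(s_{\min}(G)<\sqrt m/2)\le e^{-m/32}$.
    \item If $2\le k\le m/2$ and $0<2eu\le1$, then $\prob(s_{\min}(G)\le u\sqrt m)\le(2eu)^{m/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Fano's inequality]\label{lem:fano}
Let $N\ge2$, and suppose $\mathbf{KL}(P_j\|P_0)\le\alpha$ for $j=1,\dots,N$. If some rule identifies each $j$ from a draw of $P_j$ with error at most $1/10$, then $\alpha\ge\frac25\log N$.
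\end{lemma}
\begin{proof}
For uniform $j$, the mutual information between $j$ and the draw is at most $\alpha$. The binary entropy of $1/10$ is less than $0.33$. Fano's inequality therefore bounds the information from below by $0.9\log N-0.33\ge0.4\log N$.
\end{proof}

\end{document}
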